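# Clipping Limits Inference from Private Gradient Descent: Tight Bounds for a Single Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterates of private gradient descent give confidence intervals for regression coefficients, which are known to be valid when no gradient is clipped. We determine how far this guarantee extends under clipping. For a linear model with $p$ coefficients, Gaussian covariates and skewed errors, the intercept's coverage tends to zero when $p\ll n\ll p^{3/2}$, and to the nominal level when $n\gg p^{3/2}$.

In general, the intervals must be widened by an amount that depends on the number of records near the clipping threshold. We find this amount up to logarithmic factors. The lower bound applies to every algorithm that adaptively releases Gaussian-noised sums of per-record statistics. In the worst case, such algorithms estimate one coordinate no better than the whole vector, even on well-conditioned data. Output perturbation is more accurate there by a factor of about $\sqrt p$.

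## 1 INTRODUCTION

A regression fitted to sensitive data is usually read one coefficient at a time. If the fit is differentially private, the reader needs to know how far the privacy mechanism may have moved each coefficient.

Brown et al. (2024) answer this question for differentially private gradient descent (DP-GD). Without clipping, its iterates form a Gaussian process around the empirical minimizer, so a few well-separated iterates give a Student interval for each coordinate. They also show that roughly $p$ samples suffice for DP-GD, where earlier analyses needed $p^{3/2}$.

Their coverage theorem excludes clipping, although their experiments suggest that substantial clipping can give the lowest error. For that case they propose, without proof, that the intervals cover the minimizer of the clipped loss.

In this paper, we show that this proposal fails in high dimension, and that a broad class of algorithms cannot repair it. Noise in all $p$ coordinates pushes residuals across the clipping threshold. The resulting bias can concentrate on a single coordinate, and it does not appear in the spread of the iterates.

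### 1.1 Our Results

We use $\rho$-zero-concentrated differential privacy (zCDP) with $\rho\le1$. We set the clipping threshold to $\gamma=\sqrt p$, which only fixes the units of the responses. Let $\hat\theta$ minimize the clipped loss, and define

$$w_0=\frac{\sqrt p}{n\sqrt\rho},\qquad r=\frac{p}{n\sqrt\rho}.$$

Up to logarithms, these are the interval width and the $\ell_2$ error of DP-GD when nothing is clipped.

**A Threshold for Coverage.** The failure already occurs on i.i.d. data.

**Definition 1.1 (Generative Setting).** Fix $\|\theta^*\|\le1$. Independently for each $i$, let $\mathbf x_i=(1,\mathbf u_i)$ with $\mathbf u_i\sim\mathcal N(0,I_{p-1})$, and let $y_i=\mathbf x_i^\top\theta^*+\xi_i$. The error $\xi_i$ is independent of $\mathbf x_i$ and has the shifted Pareto law $\Pr[\xi_i>u]=(u+\sqrt2)^{-3}$ for $u\ge1-\sqrt2$.

The shift makes $\mathbb E\min(\xi_i,1)=0$. About 7% of the gradients are clipped at $\hat\theta$.

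**Theorem 1.2 (Informal).** In the generative setting, fix $\rho$ and let $n=p^a$. If $1<a<3/2$, the coverage of the interval for $\hat\theta_1$ tends to zero. If $a>3/2$, the coverage of every coordinate tends to the nominal level.

**Tight Bounds for Noisy Sums.** Call a record *borderline* if its residual at $\hat\theta$ is within $\tilde O(r)$ of a value at which clipping begins. If there are at most $q$ such records, put

$$\nu=\frac{\sqrt{q(p+q)}}{n}.$$

A *noisy-sum protocol* adaptively chooses per-record statistics and releases their sums with Gaussian noise (Definition 3.1). This class contains DP-GD with any post-processing, momentum, preconditioning or schedule of thresholds. It also contains noisy Newton methods and Gaussian perturbation of sufficient statistics. Our main result is part (b) below.

**Theorem 1.3 (Informal).** Let $n=\tilde\Omega(p/\rho)$, with $p$ and $q$ at least polylogarithmic in $n$. Consider well-conditioned data sets with at most $q$ borderline records.

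- (a) DP-GD gives valid intervals of width $\tilde O(w_0+\nu r)$.
- (b) Every noisy-sum protocol misses $\hat\theta_1$ by $\tilde\Omega(\nu r)$, with probability $1-o(1)$, on one such data set.
- (c) Output perturbation gives valid intervals of width $\tilde O(w_0)$.

Thus widened DP-GD is optimal among noisy-sum protocols whenever $\nu\ge p^{-1/2}$. Two cases stand out.

- Residuals with a bounded density give $q\approx nr$. The width is then $w_0+p^2/(\rho n^2)$, and reaching $w_0$ takes about $p^{3/2}/\sqrt\rho$ samples.
- With no restriction on $q$, the width is $r$, the error of the entire vector. The factor-$\sqrt p$ gap to output perturbation then persists as $n$ grows.

### 1.2 Techniques

**Coverage.** We compare DP-GD with its linearization at $\hat\theta$. Only borderline records contribute to the difference, which has norm $\tilde O(\nu r)$. In the generative setting, almost all of these records lie at the upper threshold, so they all push the intercept in the same direction.

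**The Lower Bound.** Our data sets contain three kinds of records. *Anchors* make the loss well conditioned. *Keys* place the minimizer at a random point that privacy prevents us from locating. *Probes* are borderline records that determine the intercept.

We tilt the distribution of the probes by a rapid oscillation in their residuals. The clipped gradient has a kink, so an oscillation of frequency $\omega$ moves the intercept by an amount proportional to $\omega^{-2}$. However, a bounded statistic detects the oscillation only if it is tuned to the location of the minimizer. The protocol therefore cannot learn the amplitude of the tilt.

The protocol reuses its records, so we cannot replace its sums by population means. We instead expand the likelihood ratio of one probe as a polynomial. The terms of this polynomial are features determined by the public transcript.

### 1.3 Limitations and Future Work

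The theorems of Brown et al. concern runs without clipping, and our results do not contradict them. Like theirs, our intervals target the empirical minimizer.

The general lower bound uses constructed data. On i.i.d. data, we prove failure only for the two constructions in their coverage theorem. Extra smoothness of the error law may allow bias correction there.

Our model excludes privacy amplification by secret subsampling. We do not claim that the term $w_0$ is necessary when only one coordinate is wanted. We have not optimized the logarithmic factors, and we report no experiments.

### 1.4 Related Work

**Private Confidence Intervals.** The closest result is Theorem 3.1 of Brown et al. (2024). Avella-Medina et al. (2023) and Xia et al. (2025) justify inference after noisy optimization asymptotically, with the dimension fixed. Wang et al. (2019) use output and objective perturbation, Asi et al. (2025) use the local sensitivity of one parameter, and Pandey et al. (2026) use resampling. These last three approaches are not noisy-sum protocols.

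**Bias of Noisy Iterations.** Constant-step stochastic approximation has a stationary bias (Dieuleveut et al., 2020), which is larger for nonsmooth updates (Zhang et al., 2024). Those results concern particular iterations. Our lower bound holds for arbitrary queries and arbitrary corrections.

**Lower Bounds.** Bassily et al. (2014) and Cai et al. (2021) bound the overall error of all private algorithms. No bound of that generality can give Theorem 1.3(b), because of part (c). Restricted private algorithms are studied by Cheu and Ullman (2021), who separate privacy models, and by Menart and Nikolov (2025), who bound the number of private gradient queries.

Our construction borrows several ideas. The hidden oscillation comes from Diakonikolas et al. (2017) and Bruna et al. (2021). Counting visible frequencies is the statistical-query argument of Blum et al. (1994). Using a kink to separate otherwise indistinguishable laws follows the spirit of Lepski et al. (1999). The information bound for the keys is from Bun and Steinke (2016).

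## 2 Private Gradient Descent with Clipping

**Notation.** Let $L=\ln n$ and $\Sigma=\frac1n\mathbf X^\top\mathbf X$. The matrix $\mathbf X_S$ contains the rows indexed by $S$. Norms are Euclidean or operator norms. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Algorithm

Put $B_i=\sqrt p/\|\mathbf x_i\|$ and $\psi_i(e)=\max\{-B_i,\min\{e,B_i\}\}$. The average clipped gradient is the gradient of a convex Huber loss $F$ (Song et al., 2021):

$$\nabla F(\theta)=-\frac1n\sum_i\mathbf x_i\,\psi_i(y_i-\mathbf x_i^\top\theta).$$

DP-GD starts at $\theta_0=0$ and, with $\eta=1/4$, iterates

$$\theta_t=\theta_{t-1}-\eta\nabla F(\theta_{t-1})+\eta\mathbf z_t,\qquad \mathbf z_t\sim\mathcal N(0,\lambda^2I).$$

We study both constructions for which Brown et al. prove coverage. Each produces $m\ge2$ estimates $\theta^{(1)},\dots,\theta^{(m)}$. *Independent Runs* takes the last iterates of $m$ runs of length $T$. *Checkpoints* takes every $T$-th iterate of one run of length $mT$. We set $\lambda^2=2mTw_0^2$, which makes both $\rho$-zCDP.

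The interval for coordinate $j$ is

$$\bar\theta_j\pm t_*\hat\sigma_j/\sqrt m.\tag{1}$$

Here $\bar\theta_j$ and $\hat\sigma_j^2$ are the sample mean and variance of the estimates, and $t_*$ is the $1-\alpha/2$ quantile of Student's law with $m-1$ degrees of freedom.

### 2.2 Conditions that Ensure Coverage

Let $\hat e_i=y_i-\mathbf x_i^\top\hat\theta$. The *margin* of record $i$ is $\mu_i=\big||\hat e_i|-B_i\big|$.

**Condition 2.1 (Regularity).** Let $c_0\ge2$ and $q\le n$. A data set is $(c_0,\tau,q)$*-regular* if:

1. $\Sigma\preceq2I$.
2. $\|\mathbf X_S\|^2\le c_0(p+|S|)L$ for every $S\subseteq[n]$.
3. $F$ has a minimizer $\hat\theta$ with $\|\hat\theta\|\le c_0$, and $F$ is $1/c_0$-strongly convex within distance $1/c_0$ of it.
4. At most $q$ records have margin at most $\tau$.

**Lemma 2.2 (Gaussian Approximation).** Fix $\beta\in(0,1)$ and define

$$\Lambda=\ln\frac{4nmT}\beta,\qquad \tau=c_0\Lambda\lambda\sqrt p,\qquad D=8c_0^4\sqrt L\,\nu\tau+\frac{\beta^2\lambda}{2\sqrt m}.$$

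Assume that the data are $(c_0,\tau,q)$-regular and that

$$\tau\le\frac1{12c_0^3\sqrt L},\qquad T\ge32c_0^3\ln\frac{4c_0\sqrt m}{\beta^2\lambda}.$$

Then, in either construction, $\theta^{(\ell)}=\hat\theta+\mathbf v^{(\ell)}+\mathbf d^{(\ell)}$, where the $\mathbf v^{(\ell)}$ are i.i.d. centered Gaussian vectors with covariance at least $\lambda^2I/16$. With probability at least $1-\beta$, every $\ell$ satisfies $\|\mathbf v^{(\ell)}\|_\infty\le\tau/\sqrt p$ and $\|\mathbf d^{(\ell)}\|\le D$.

For fixed $c_0,m,\beta$, the two numerical assumptions hold with $T=O(L)$ once $n=\tilde\Omega(p/\sqrt\rho)$. All proofs appear in Appendix B.

**Theorem 2.3 (Coverage with Clipping).** Under the assumptions of Lemma 2.2:

- (a) For all but at most $256\,mc_0^{10}\Lambda^3p\nu^2/\beta^3$ coordinates $j$, the probability that (1) contains $\hat\theta_j$ is within $10(1+t_*)\sqrt m\,\beta$ of $1-\alpha$.
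- (b) After extension by $(1+t_*)D$ on each side, (1) has coverage at least $1-\alpha-\beta$ for every coordinate. With probability at least $1-\beta$, its half-width is then at most $(1+2t_*)(\tau/\sqrt p+D)$.

### 2.3 Where Coverage Fails

**Theorem 2.4 (Coverage Threshold).** Fix $a>1$, $\rho$, $m$ and $\alpha$. Let $n=\lceil p^a\rceil$, $T=\lceil L^3\rceil$ and $p\to\infty$. With probability $1-o(1)$, data from Definition 1.1 have the following properties for both constructions.

- (a) If $a<3/2$, the interval (1) contains $\hat\theta_1$ with probability $o(1)$.
- (b) If $a>3/2$, it contains $\hat\theta_j$ with probability $1-\alpha+o(1)$, uniformly in $j$.

In case (a), Theorem 2.3 still gives nominal coverage for all but $o(p)$ coordinates. Averaging coverage over coordinates would therefore conceal the failure.

## 3 A Lower Bound for Noisy Sums

### 3.1 The Model

**Definition 3.1 (Noisy-Sum Protocol).** In round $t$, the protocol uses the earlier releases and its own coins to choose measurable vector-valued maps $\phi_{t,1},\dots,\phi_{t,n}$. It then releases

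$$Y_t=\sum_{i=1}^n\phi_{t,i}(\mathbf x_i,y_i)+\zeta_t,\qquad\zeta_t\sim\mathcal N(0,I).$$

Its output is a function of its coins and the transcript $Y=(Y_t)_t$. It has *budget* $\rho$ if, for all coins, transcripts, indices $i$ and records $z,z'$,

$$\sum_t\|\phi_{t,i}(z)-\phi_{t,i}(z')\|^2\le2\rho.$$

This is the usual accounting that certifies $\rho$-zCDP for Gaussian noise. The number of rounds and the dimension of the releases are arbitrary finite numbers, and computation is unrestricted. DP-GD is the case in which $\phi_{t,i}$ is a clipped gradient divided by $n\lambda$.

**Theorem 3.2 (Main Lower Bound).** There are absolute constants $c_0$ and $C$ with the following property. Let $\rho\le1$, $p\ge L^4$, $n\ge pL^7/\rho$ and $L^{14}\le q\le n$. For every noisy-sum protocol with budget $\rho$ and real output $A$, there is a $(c_0,1/4,q)$-regular data set on which

$$\Pr\left[|A-\hat\theta_1|\le\frac{\nu r}{L^{14}}\right]\le\frac CL.$$

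Taking $A$ to be a midpoint gives the bound for intervals. If an interval has coverage $1-\alpha$ on all these data sets, then on one of them it is wider than $\nu r/L^{14}$ with probability at least $1-\alpha-C/L$. These data sets are regular for every $\tau\le1/4$, so Theorem 2.3(b) applies to them.

### 3.2 The Hard Data Sets

In this subsection, assume also that $n$ is large and $q\le n/L^7$. Set

$$k=\Big\lceil\frac p{\rho L}\Big\rceil,\quad N=n-k-2q,\quad\sigma=\frac{\sqrt{kp}}N,\quad\kappa=\sqrt{1+\frac pq},\quad\omega=\frac{L^2}\sigma.$$

Then $N\ge n/2$ and $r/\sqrt L\le\sigma\le L^{-7}$. For $\epsilon\in[0,1/2]$, we define a law $P_\epsilon$ on data sets.

**Anchors.** There are $N$ anchors, each with response $0$. Their covariate matrix is $\mathbf G(\mathbf G^\top\mathbf G/N)^{-1/2}$, where $\mathbf G$ is an $N\times p$ standard Gaussian matrix independent of everything else. Their Gram matrix is exactly $NI$.

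**Keys.** There are $k$ keys, each with response $n$. Their covariates are $\sqrt{p/(p-1)}\,(0,\mathbf u)$, for independent uniform $\mathbf u\in\{\pm1\}^{p-1}$. Let $\theta^\circ$ be the sum of these covariates divided by $N$, and put $\mathbf a=\theta^\circ-\sigma\mathbf e_1$.

**Probes.** Given the keys, draw $\mathbf g_1,\dots,\mathbf g_q\in\mathbb R^p$ independently with density $1+\epsilon f_{\mathbf a}$ relative to $\mathcal N(0,I)$, where

$$f_{\mathbf a}(\mathbf g)=\cos(\omega\langle\mathbf a,\mathbf g\rangle)-e^{-\omega^2\|\mathbf a\|^2/2}.$$

This density integrates to one and takes values in $[0,3/2]$. Each $\mathbf g$ produces two records with the same covariate $\mathbf x=(\kappa,g_2,\dots,g_p)$. The *probe* has response $\sqrt p/\|\mathbf x\|+\sigma g_1$, and its *companion* has response $-n$. The companion cancels the constant part of the probe's clipped gradient. Note that the map from $\mathbf g$ to this pair does not involve the keys.

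**Lemma 3.3 (The Tilt Moves the Intercept).** Let $U=\kappa q\sigma/N$. There are functions $M_0$ and $M_1$, not depending on $\epsilon$, such that the following holds with probability $1-O(1/L)$ under every $P_\epsilon$. The data are $(c_0,1/4,q)$-regular, and

$$M_1(\mathbf a)\ge cU/L^4,\qquad|\hat\theta_1-M_0(\mathbf a)-\epsilon M_1(\mathbf a)|\le U/L^6.$$

**Lemma 3.4 (The Tilt Is Invisible).** Fix a noisy-sum protocol with budget $\rho$, and fix its coins. The laws of $(\mathbf a,Y)$ under $P_\epsilon$ and $P_0$ are within total variation distance $O(1/L)$.

### 3.3 Adding the Noise at the End

The lower bound does not hold for all private algorithms. Define

$$\operatorname{prox}(\theta)=\arg\min_{\theta'}\Big\{F(\theta')+\tfrac12\|\theta'-\theta\|^2\Big\}.$$

The next statement is a routine form of output perturbation (Chaudhuri et al., 2011; Wu et al., 2017). We include it to complete the separation.

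**Claim 3.5.** Let $K=\lceil2c_0^3\ln(c_0n/w_0)\rceil$. Releasing $\operatorname{prox}^K(0)+\mathcal N(0,2K^2w_0^2I)$ satisfies $\rho$-zCDP. Under item 3 of Condition 2.1, $\|\operatorname{prox}^K(0)-\hat\theta\|\le w_0/n$.

Gaussian quantiles now give valid intervals of width $\tilde O(w_0)$ for every coordinate, whatever the value of $q$.

## References

- Asi, Duchi and Talwar. On privately estimating a single parameter. arXiv:2503.17252, 2025.
- Avella-Medina, Bradshaw and Loh. Differentially private inference via noisy optimization. *Annals of Statistics*, 2023.
- Bassily, Smith and Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. *FOCS*, 2014.
- Blum, Furst, Jackson, Kearns, Mansour and Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- Boucheron, Bousquet and Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
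- Brown, Dvijotham, Evans, Liu, Smith and Thakurta. Private gradient descent for linear regression: tighter error bounds and instance-specific uncertainty estimation. *ICML*, 2024.
- Bruna, Regev, Song and Tang. Continuous LWE. *STOC*, 2021.
- Bun and Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- Cai, Wang and Zhang. The cost of privacy. *Annals of Statistics*, 2021.
- Chaudhuri, Monteleoni and Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
- Cheu and Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.
- Diakonikolas, Kane and Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- Dieuleveut, Durmus and Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 2020.
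- Lepski, Nemirovski and Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- Menart and Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
- Pandey, Sarkar, Loh and Mukherjee. One-shot private confidence regions via resampling. arXiv:2610.08460, 2026.
- Song, Steinke, Thakkar and Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*, 2021.
- Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- Wang, Kifer and Lee. Differentially private confidence intervals for empirical risk minimization. *Journal of Privacy and Confidentiality*, 2019.
- Wu, Li, Kumar, Chaudhuri, Jha and Naughton. Bolt-on differential privacy for scalable stochastic gradient descent-based analytics. *SIGMOD*, 2017.
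- Xia, Zhang and Cai. Statistical inference for differentially private stochastic gradient descent. arXiv:2507.20560, 2025.
- Zhang, Huo, Chen and Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.

## A Preliminaries

We use elementary tail bounds, Gaussian concentration for Lipschitz functions, and the following facts.

**Claim A.1** (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Let $\mathbf X$ have $N$ i.i.d. rows in $\mathbb R^p$ with subgaussian norm $O(1)$ and second-moment matrix $\mathbf M$. With probability $1-O(e^{-p})$,

$$\|\mathbf X^\top\mathbf X-N\mathbf M\|\le C(\sqrt{Np}+p),\qquad\|\mathbf X_S\|^2\le C\Big(p+|S|\ln\frac{eN}{|S|}\Big)\ \text{ for all }S\ne\emptyset.$$

The second inequality follows from the cited tail bound by a union bound over $S$.

**Claim A.2** (Boucheron et al., 2005, Theorem 5.1). Draw $n$ i.i.d. points, and fix a class of sets with VC dimension $V\ge1$. With probability at least $1-1/n$, the number $Q$ of points in every set of the class satisfies

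$$\tfrac12\mathbb EQ-CVL\le Q\le2\,\mathbb EQ+CVL.$$

**Claim A.3 (Fano's Inequality).** Suppose an event about $(\mathbf a,Y)$ has probability at most $\pi<1$ under the product of the marginals. Then its probability under the joint law is at most $(I(\mathbf a;Y)+\ln2)/\ln(1/\pi)$.

## B Deferred Proofs

### B.1 Linearization and Coverage

**Proof of Lemma 2.2.** Define

$$\mathbf H(\theta)=\frac1n\sum_i\mathbf 1\{|y_i-\mathbf x_i^\top\theta|\le B_i\}\,\mathbf x_i\mathbf x_i^\top,\qquad\mathbf H=\mathbf H(\hat\theta).$$

Records omitted from $\mathbf H$ remain clipped near $\hat\theta$. Items 1 and 3 of Condition 2.1 therefore give $I/c_0\preceq\mathbf H\preceq2I$. In particular, $p\le n$ and $\nu\le\sqrt2$.

*The Gaussian part.* Both constructions consist of $m$ blocks of $T$ steps. Within a block, number the iterates from $0$ to $T$ and put

$$\mathbf v_0=0,\qquad\mathbf v_t=(I-\eta\mathbf H)\mathbf v_{t-1}+\eta\mathbf z_t,\qquad\mathbf d_t=\theta_t-\hat\theta-\mathbf v_t.$$

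The vectors $\mathbf v_T$ of different blocks are i.i.d. For $t\ge1$,

$$\lambda^2I/16\preceq\operatorname{Cov}(\mathbf v_t)\preceq c_0\lambda^2I/4.$$

Hence $|\mathbf u^\top\mathbf v_t|\le\lambda\sqrt{c_0\Lambda/2}$ for a fixed unit vector $\mathbf u$, except with probability $2e^{-\Lambda}$. Item 2 gives $\|\mathbf x_i\|^2\le2c_0pL$. By a union bound, with probability at least $1-\beta$, all steps of all blocks satisfy

$$\|\mathbf v_t\|_\infty\le\tau/\sqrt p,\qquad\max_i|\mathbf x_i^\top\mathbf v_t|\le\tau.\tag{2}$$

We work on this event.

*The remainder.* Since $\nabla F(\hat\theta)=0$,

$$R(\mathbf v):=\nabla F(\hat\theta+\mathbf v)-\mathbf H\mathbf v=\frac1n\sum_i\mathbf x_i\,h_i(\mathbf x_i^\top\mathbf v),$$

where $h_i(w)=\psi_i(\hat e_i)-\psi_i(\hat e_i-w)-\mathbf 1\{|\hat e_i|\le B_i\}w$. We have $|h_i(w)|\le|w|$, and $h_i(w)=0$ when $|w|\le\mu_i$. Thus at most $q$ terms of $R(\mathbf v_t)$ are nonzero, and item 2 gives

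$$\|R(\mathbf v_t)\|\le\tfrac1n\sqrt{c_0(p+q)L}\cdot\sqrt q\,\tau=\sqrt{c_0L}\,\nu\tau.$$

*Contraction.* With $\Delta_t=\nabla F(\hat\theta+\mathbf v_t+\mathbf d_t)-\nabla F(\hat\theta+\mathbf v_t)$, the update reads

$$\mathbf d_{t+1}=\mathbf d_t-\eta\Delta_t-\eta R(\mathbf v_t).\tag{3}$$

Suppose $\|\mathbf d_t\|\le2c_0$. Since $\|\mathbf v_t\|\le\tau\le1/(2c_0)$, the function $F$ is $1/c_0$-strongly convex within distance $1/(2c_0)$ of $\hat\theta+\mathbf v_t$. It is convex everywhere, so

$$\langle\Delta_t,\mathbf d_t\rangle\ge\frac{\|\mathbf d_t\|}{c_0}\min\Big\{\|\mathbf d_t\|,\frac1{2c_0}\Big\}\ge\frac{\|\mathbf d_t\|^2}{4c_0^3}.$$

Convexity and $2$-smoothness also give $\|\Delta_t\|^2\le2\langle\Delta_t,\mathbf d_t\rangle$. Expanding the square yields

$$\|\mathbf d_t-\eta\Delta_t\|\le\Big(1-\frac1{32c_0^3}\Big)\|\mathbf d_t\|.$$

Put $D_0=8c_0^4\sqrt L\,\nu\tau$, which is at most $c_0$. If $\|\mathbf d_0\|\le2c_0$, induction on (3) shows that $\|\mathbf d_t\|\le2c_0$ throughout and that

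$$\|\mathbf d_t\|\le2c_0e^{-t/(32c_0^3)}+D_0.\tag{4}$$

At $t=T$, this is at most $D$.

A block starting at zero has $\|\mathbf d_0\|\le c_0$. Each block ends within $\tau+D\le2c_0$ of $\hat\theta$, so the argument also applies to successive checkpoints. ∎

**Proof of Theorem 2.3.** For $\mathbf w\in\mathbb R^m$, let $G(\mathbf w)=|\bar w|-t_*\hat\sigma(\mathbf w)/\sqrt m$. This function is $(1+t_*)$-Lipschitz in $\ell_\infty$. Write $V_j=(v_j^{(\ell)})_\ell$ and $E_j=(d_j^{(\ell)})_\ell$. Interval (1) covers $\hat\theta_j$ exactly when $G(V_j+E_j)\le0$, and Student's theorem gives $\Pr[G(V_j)\le0]=1-\alpha$.

On the event (2), $\|E_j\|_\infty\le D$. This proves the coverage claim in (b). The width claim follows from $\hat\sigma(\mathbf w)/\sqrt m\le\|\mathbf w\|_\infty$.

For (a), call $j$ *bad* if, with probability more than $\beta$, both (2) and $\|E_j\|_\infty>\beta\lambda$ hold. On (2), at most $mD^2/(\beta\lambda)^2$ coordinates satisfy the latter inequality. The number of bad coordinates is therefore at most

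$$\frac{mD^2}{\beta^3\lambda^2}\le\frac12+\frac{128\,mc_0^{10}\Lambda^3p\nu^2}{\beta^3}.$$

Because this number is an integer, it is at most twice the last term.

If $j$ is not bad, then $|G(V_j+E_j)-G(V_j)|\le(1+t_*)\beta\lambda$ with probability at least $1-2\beta$. The variable $|\bar V_j|$ is independent of $\hat\sigma(V_j)$ and has density at most $4\sqrt m/\lambda$. Consequently,

$$\Pr\big[|G(V_j)|\le(1+t_*)\beta\lambda\big]\le8(1+t_*)\sqrt m\,\beta.$$

Adding the two error probabilities proves (a). ∎

### B.2 The Coverage Threshold (Proof of Theorem 2.4)

Call a quantity *small* if it is $O(n^{-c'})$ for some $c'>0$ depending only on $a$. Here $r\asymp p/n$ is small. We use the notation of Lemma 2.2 with $\beta=1/L$.

**Step 1: Properties of the data.** Let $h_0=\Pr[\xi_i<1]>0.9$. With probability $1-o(1)$, the subset bound of Claim A.1 holds and the following quantities are small:

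$$\|\Sigma-I\|,\qquad\Big\|\frac1n\sum_{i:\,\xi_i<1}\mathbf x_i\mathbf x_i^\top-h_0I\Big\|,\qquad\max_i|B_i-1|,\qquad\|\nabla F(\theta^*)\|.$$

The first two bounds come from Claim A.1, and the third from concentration of $\|\mathbf u_i\|$. For the fourth, $\frac1n\sum_i\mathbf x_i\min(\xi_i,1)$ has mean zero and expected squared norm at most $p/n$. It differs from $-\nabla F(\theta^*)$ by at most $\sqrt2\max_i|B_i-1|$.

Let $Q_\pm(\theta,u)$ count the records with $|y_i-\mathbf x_i^\top\theta\mp B_i|\le u$. These sets are slabs in the coordinates $(\mathbf x,y\mp B)$, so their VC dimension is $O(p)$. The error density is at most $3$ and is bounded below on $[0,2]$. If $\|\theta-\theta^*\|\le0.1$, then $B+\mathbf x^\top(\theta-\theta^*)\in[1/2,3/2]$ with probability at least $1/2$. Claim A.2 thus gives, uniformly in $\theta$ and $u$,

$$Q_\pm(\theta,u)\le12nu+CpL,\qquad Q_+(\theta,u)\ge cnu-CpL,\tag{5}$$

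where the second bound requires $\|\theta-\theta^*\|\le0.1$ and $u\le1/2$. Fix a data set with all these properties.

**Step 2: Regularity.** Let $\max_i|B_i-1|\le\delta\le0.01$ and $\|\theta-\theta^*\|\le\delta$. At most $2n\delta$ records have $|\mathbf x_i^\top(\theta-\theta^*)|>\sqrt\delta$, and $Q_+(\theta^*,\sqrt\delta)$ records have $|\xi_i-B_i|\le\sqrt\delta$. Since $\xi_i>-0.42$, every other record appears in $\mathbf H(\theta)$ exactly when $\xi_i<1$.

There are thus $O(n\sqrt\delta+pL)$ exceptions. The subset bound of Claim A.1 has two consequences:

- For a sufficiently small constant $\delta$, we have $\mathbf H(\theta)\succeq I/2$ throughout this ball.
- If $\delta$ is small, then $\|\mathbf H(\theta)-h_0I\|$ is small, uniformly on the ball.

The first shows that $\|\hat\theta-\theta^*\|\le2\|\nabla F(\theta^*)\|$ is small. Together with (5), it shows that the data are $(c_0,\tau,q)$-regular for a constant $c_0$ and $q=\tilde O(p)$. Hence $\nu=\tilde O(r)$, and the assumptions of Lemma 2.2 hold for large $p$.

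Theorem 2.3(a) leaves at most $\tilde O(p^3/n^2)$ exceptional coordinates. If $a>3/2$, this is less than one, which proves (b).

**Step 3: The remainder has a positive mean.** Let $S_+$ and $S_-$ contain the records whose residual $\hat e_i$ is within $\tau$ of $B_i$ and $-B_i$, respectively. Every covariate has first coordinate $1$. On the event (2), computing $h_i$ shows that $R_1(\mathbf v_t)=\tilde R(\mathbf v_t)$, where

$$\tilde R(\mathbf v)=\frac1n\sum_{i\in S_+}(\varsigma_i\mathbf x_i^\top\mathbf v-\mu_i)_+-\frac1n\sum_{i\in S_-}(\varsigma_i\mathbf x_i^\top\mathbf v-\mu_i)_+$$

and the signs $\varsigma_i\in\{\pm1\}$ depend only on the data. Put $b_t=\mathbb E\tilde R(\mathbf v_t)$ and $s=\lambda\sqrt p\asymp rL^{3/2}$.

By (5), at least $cns$ records in $S_+$ have margin at most $s$, because $ns\gg pL$. For $t\ge1$, the Gaussian $\mathbf x_i^\top\mathbf v_t$ has standard deviation at least $s/5$. The first term of $\tilde R(\mathbf v_t)$ therefore has mean at least $cs^2$.

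Each record in $S_-$ has $\mathbf x_i^\top(\hat\theta-\theta^*)\ge1/2$. It follows that

$$|S_-|\le4\|\mathbf X_{S_-}\|^2\|\hat\theta-\theta^*\|^2=\tilde O(p)\,\|\hat\theta-\theta^*\|^2.$$

Each summand has mean $O(s)$, so the second term has mean $o(r^2)$. We conclude that $b_t\ge cs^2$ for all $t\ge1$.

The function $\tilde R$ has Lipschitz constant at most $\sqrt{c_0L}\,\nu=\tilde O(r)$. By Gaussian concentration, with probability $1-o(1)$, all steps of all blocks satisfy

$$|R_1(\mathbf v_t)-b_t|=\tilde O(r\lambda)=\tilde O(r^2/\sqrt p).$$

**Step 4: All estimates share the bias.** For $t\ge t_0=\lceil T/2\rceil$, (4) gives $\|\mathbf d_t\|=\tilde O(r^2)$. We also have

$$\Delta_t=\int_0^1\mathbf H(\hat\theta+\mathbf v_t+u\mathbf d_t)\,\mathbf d_t\,du.$$

By Step 2, $\|\Delta_t-h_0\mathbf d_t\|=o(r^2)$. The first coordinate of (3) becomes

$$d_{t+1,1}=(1-\eta h_0)d_{t,1}-\eta b_t+o(r^2),$$

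uniformly in $t\ge t_0$. Unrolling gives $d_{T,1}=-b+o(r^2)$, where

$$b=\eta\sum_{t=t_0}^{T-1}(1-\eta h_0)^{T-1-t}b_t\ge cs^2.$$

The number $b$ depends on the data but is the same in every block.

If $a<3/2$, then $|v_{T,1}|=\tilde O(\sqrt p/n)=o(r^2)$. With probability $1-o(1)$, all $m$ estimates of the intercept therefore equal $\hat\theta_1-b+o(b)$. The interval then has half-width $o(b)$ and misses $\hat\theta_1$. ∎

### B.3 The Lower Bound

Throughout this subsection, $n$ exceeds a sufficiently large constant. For smaller $n$, Theorem 3.2 holds by enlarging $C$.

**Proof of Lemma 3.3.** Let $\mathbf X_P$ be the $q\times p$ matrix of probe covariates, and let $s_i=\langle\mathbf a,\mathbf g_i\rangle$.

*Typical events.* The variable $\|\theta^\circ\|^2$ has mean $\sigma^2$ and variance $O(\sigma^4/p)$. Given the keys, the $\mathbf g_i$ are i.i.d. with density at most $3/2$ times the Gaussian density, so they are subgaussian. Chebyshev's inequality, Gaussian tails and Claim A.1 show that, with probability $1-O(1/L)$,

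$$\sigma\le\|\mathbf a\|\le3\sigma,\qquad\max_i|s_i|\le6\sigma\sqrt L,\qquad\|\mathbf X_P\|^2\le C(p+q),$$

$$\Big|\frac1q\sum_i(s_i)_+-\mathbb E_\epsilon[(s_1)_+\mid\mathbf a]\Big|\le4\sigma\sqrt{L/q},\tag{6}$$

and every probe has $1\le\|\mathbf x_i\|\le3\sqrt p$. Assume these events.

*Locating the minimizer.* Suppose that, at $\theta$, the anchors are unclipped, the keys are clipped above, and the companions are clipped below. Summing their contributions gives

$$n\nabla F(\theta)=N(\theta-\theta^\circ)+\sum_{i=1}^q\mathbf x_i\chi_i(\theta),\qquad\chi_i(\theta)=\min\{(\mathbf x_i^\top\theta-\sigma g_{i1})_+,\,2B_i\}.\tag{7}$$

The right side is the gradient of an $N$-strongly convex function on $\mathbb R^p$. Let $\theta'$ be its unique zero, which does not depend on the anchors.

Since $B_i\ge1/3$, we have $\chi_i(\theta^\circ)=(s_i)_+$. Strong convexity gives

$$\|\theta'-\theta^\circ\|\le\frac{\|\mathbf X_P\|}N\cdot6\sigma\sqrt{qL}.\tag{8}$$

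In particular, $\|\theta'\|\le4\sigma$.

The anchors' covariates are rotationally invariant and independent of $\theta'$. With probability $1-O(1/n)$, they all satisfy $\|\mathbf x\|\le2\sqrt p$ and $|\mathbf x^\top\theta'|\le C\sigma\sqrt L<1/4$. They are then unclipped at $\theta'$, with margin more than $1/4$.

Keys and companions have responses $\pm n$, thresholds at most $\sqrt p$, and $|\mathbf x^\top\theta'|\le\sqrt p$. They are clipped on the required sides, with margin more than $1$. Thus (7) holds at $\theta'$, and $\theta'$ minimizes $F$.

*Regularity.* Only probes can have margin at most $1/4$, which proves item 4.

Apply Claim A.1 to $\mathbf G$, to the keys, and to the last $p-1$ columns of $\mathbf X_P$. It gives $\|(\mathbf G^\top\mathbf G/N)^{-1/2}\|\le2$, so the anchors inherit the subset bound for $\mathbf G$. The first column of $\mathbf X_P$, restricted to $j\le q$ rows, has squared norm $\kappa^2j\le j+p$. These bounds prove item 2. They also give $n\Sigma\preceq(N+C(k+p+q))I\preceq2nI$, which is item 1.

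For item 3, let $\delta$ be a small constant and let $\|\theta-\theta'\|\le\delta$, so that $\|\theta\|\le2\delta$. At most $16\delta^2N$ anchors have $|\mathbf x^\top\theta|\ge1/2$. By the subset bound, their Gram matrix has norm at most $N/2$ if $\delta$ is small enough. All other anchors are unclipped, so $\mathbf H(\theta)\succeq I/4$. This proves item 3 and shows that $\hat\theta=\theta'$.

*The intercept.* Since $\theta_1^\circ=0$, (7) gives $\hat\theta_1=-\frac\kappa N\sum_i\chi_i(\hat\theta)$. Each $\chi_i$ is $1$-Lipschitz in $\mathbf x_i^\top\theta$. By (8),

$$\Big|\hat\theta_1+\frac\kappa N\sum_i(s_i)_+\Big|\le\frac{\kappa\sqrt q}N\|\mathbf X_P\|\,\|\hat\theta-\theta^\circ\|\le CU\sqrt L\,\frac{p+q}N\le CUL^{-13/2}.$$

Together with (6) and $q\ge L^{14}$, this yields

$$\Big|\hat\theta_1+\frac U\sigma\,\mathbb E_\epsilon[(s_1)_+\mid\mathbf a]\Big|\le\frac U{L^6}.$$

The expectation is affine in $\epsilon$, which defines $M_0$ and $M_1$.

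To compute $M_1$, put $\Omega=\omega\|\mathbf a\|\in[L^2,3L^2]$ and $\varphi(u)=ue^{-u^2/2}/\sqrt{2\pi}$. Three integrations by parts give

$$\int_0^\infty\varphi(u)\cos(\Omega u)\,du=-\frac{\varphi'(0)}{\Omega^2}+\frac1{\Omega^3}\int_0^\infty\varphi'''(u)\sin(\Omega u)\,du.$$

The constant term of $f_{\mathbf a}$ contributes only $O(e^{-\Omega^2/2})$. Therefore

$$M_1(\mathbf a)=\frac{U\|\mathbf a\|}\sigma\Big(\frac1{\sqrt{2\pi}\,\Omega^2}+O(\Omega^{-3})\Big)\ge\frac{cU}{L^4}.\qquad∎$$

The proof of Lemma 3.4 needs two more facts. Below, $\mathbb E_{\mathbf g}$ and $\|\cdot\|_{L^2}$ refer to $\mathbf g\sim\mathcal N(0,I_p)$.

**Claim B.1 (Few Visible Frequencies).** Let $\Gamma$ be vector-valued with $0<\|\Gamma\|_{L^2}<\infty$, and let $\delta\in(0,1)$. The set

$$\big\{\mathbf b:\ \|\mathbb E_{\mathbf g}[\Gamma(\mathbf g)e^{\mathrm i\langle\mathbf b,\mathbf g\rangle}]\|>\delta\|\Gamma\|_{L^2}\big\}$$

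is covered by at most $2/\delta^2$ balls of radius $\sqrt{2\ln(2/\delta^2)}$.

*Proof.* Take $M$ points of the set that are separated by at least this radius. The Gram matrix of their exponentials has unit diagonal, and its other entries are $e^{-\|\mathbf b-\mathbf b'\|^2/2}\le\delta^2/2$. Its norm is thus at most $1+M\delta^2/2$.

Apply Bessel's inequality, with this norm as the constant, to each coordinate of $\Gamma$ and sum. We get $M\delta^2\le1+M\delta^2/2$, so $M\le2/\delta^2$. A maximal separated subset supplies the cover. ∎

**Claim B.2.** For every $\mathbf b\in\mathbb R^p$, $\Pr[\|\mathbf a-\mathbf b\|\le\sigma/8]\le e^{-(p-1)/8}$.

*Proof.* A sum of $k$ random signs has atoms of mass at most $k^{-1/2}$, spaced two apart. Since $k\ge16$, it lies within $\sqrt k/4$ of any fixed number with probability at most $1/2$.

The last $p-1$ coordinates of $\mathbf a$ are independent sums of this kind, multiplied by $\sqrt{p/(p-1)}/N$. By Hoeffding's inequality, except with probability $e^{-(p-1)/8}$, more than a quarter of these sums miss their targets by more than $\sqrt k/4$. In that case, $\|\mathbf a-\mathbf b\|^2>kp/(64N^2)=\sigma^2/64$. ∎

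**Proof of Lemma 3.4.** Fix the anchors. Subtracting from each query its value at a fixed record changes each release by a known vector. We may therefore assume $\sum_t\|\phi_{t,i}(z)\|^2\le2$ for every $z$.

*Features of the transcript.* Let $\Psi_i(\mathbf g)$ concatenate, over all rounds, the contributions of the $i$-th probe and its companion when they are generated by $\mathbf g$. The function $\Psi_i$ is determined by $Y$, and $\|\Psi_i(\mathbf g)\|\le3$. With $J=\lceil L\rceil$, define

$$\Xi_i(\mathbf g)=\big(\langle\Psi_i(\mathbf g),Y\rangle,\ \Psi_i(\mathbf g)\big),\qquad\Gamma_i(\mathbf g)=e^{-\|\Psi_i(\mathbf g)\|^2/2}\bigoplus_{j=0}^J\frac{\Xi_i(\mathbf g)^{\otimes j}}{j!}.$$

These functions are also determined by $Y$. Put $\delta=e^{-L^3}$, and let $\mathcal E$ be the set of pairs $(\mathbf a,Y)$ such that, for some $i\le q$,

$$\big\|\mathbb E_{\mathbf g}[\Gamma_i(\mathbf g)e^{\mathrm i\omega\langle\mathbf a,\mathbf g\rangle}]\big\|>\delta\|\Gamma_i\|_{L^2}.$$

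*The event $\mathcal E$ is unlikely under $P_0$.* For fixed $Y$, Claim B.1 covers the corresponding values of $\mathbf a$ by $2q/\delta^2$ balls. Their radius is at most $3L^{3/2}/\omega\le\sigma/8$. By Claim B.2 and $p\ge L^4$, the probability of $\mathcal E$ under the product of the marginals is at most

$$2n\,e^{2L^3-(p-1)/8}\le e^{-p/10}.$$

By the chain rule and the budget constraint, transcripts on data sets differing in one record have KL divergence at most $\rho$. Under $P_0$, the keys are independent of one another and of all other records. Hence

$$I(\mathbf a;Y)\le\sum_{j=1}^kI(\text{key }j;\,Y\mid\text{all other records})\le k\rho\le p/L+1.$$

Claim A.3 now gives $P_0(\mathcal E)=O(1/L)$.

*Tilting one pair.* Fix the keys. Let $\mathcal B$ be any set of transcripts $Y$ for which $(\mathbf a,Y)\notin\mathcal E$. Let $P^{(i)}$ be the law in which the first $i$ pairs are tilted and the rest are not.

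To compare $P^{(i)}$ with $P^{(i-1)}$, consider a reference run that omits pair $i$ from every sum. Draw the other pairs as in these two laws, and write $\mathbb E'$ for expectation in this run. Let $W$ concatenate its noiseless sums, so that $\|W\|\le\sqrt2\,n$. Define

$$Z(\mathbf g)=\langle\Psi_i(\mathbf g),Y-W\rangle=\langle\Xi_i(\mathbf g),(1,-W)\rangle.$$

Given the other records, inserting the pair generated by $\mathbf g$ multiplies the density of the transcript by

$$\mathcal L(\mathbf g)=\exp\big(Z(\mathbf g)-\|\Psi_i(\mathbf g)\|^2/2\big).$$

It follows that

$$P^{(i)}(\mathcal B)-P^{(i-1)}(\mathcal B)=\epsilon\,\mathbb E'\Big[\mathbf 1_{\mathcal B}(Y)\;\mathbb E_{\mathbf g}[\mathcal L(\mathbf g)f_{\mathbf a}(\mathbf g)]\Big].\tag{9}$$

In the reference run, $Y-W$ consists of the fresh noises $\zeta_t$, and each query is chosen before its noise is drawn. For fixed $\mathbf g$ and real $u$, the exponential martingale gives

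$$\mathbb E'\exp\big(uZ(\mathbf g)-u^2\|\Psi_i(\mathbf g)\|^2/2\big)=1,\quad\text{so}\quad\mathbb E'e^{uZ(\mathbf g)}\le e^{9u^2/2}.\tag{10}$$

Let $\mathcal L_J$ be $\mathcal L$ with $e^Z$ replaced by its Taylor polynomial of degree $J$. By (10),

$$\mathbb E'|\mathcal L-\mathcal L_J|\le\mathbb E'\frac{|Z|^{J+1}e^{|Z|}}{(J+1)!}\le10^{-J}\,\mathbb E'e^{11|Z|}=O(n^{-2}).\tag{11}$$

The truncation is linear in the features:

$$\mathcal L_J(\mathbf g)=\Big\langle\Gamma_i(\mathbf g),\ \bigoplus_{j=0}^J(1,-W)^{\otimes j}\Big\rangle.$$

The second vector does not depend on $\mathbf g$ and has norm at most $(3n)^J$. Moreover, $\|\Xi_i\|\le|Z|+8n$, so (10) gives $\mathbb E'\|\Gamma_i\|_{L^2}\le(Cn)^J$.

We always have $\|\mathbf a\|\ge\sigma$, so the constant term of $f_{\mathbf a}$ is at most $e^{-L^4/2}\le\delta$. For $Y\in\mathcal B$, the definition of $\mathcal E$ then gives $\|\mathbb E_{\mathbf g}[\Gamma_if_{\mathbf a}]\|\le2\delta\|\Gamma_i\|_{L^2}$. Combining this with (9), (11) and $|f_{\mathbf a}|\le2$,

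$$|P^{(i)}(\mathcal B)-P^{(i-1)}(\mathcal B)|\le O(n^{-2})+2\delta(Cn)^{2J}=O(n^{-2}).$$

*Conclusion.* Sum over the $q$ pairs, and average over keys and anchors. For any event $\mathcal A$ about $(\mathbf a,Y)$,

$$P_\epsilon(\mathcal A)\ge P_\epsilon(\mathcal A\setminus\mathcal E)\ge P_0(\mathcal A\setminus\mathcal E)-O(1/n)\ge P_0(\mathcal A)-O(1/L).$$

This is the claimed bound on total variation. ∎

**Proof of Theorem 3.2.** First suppose $q\le n/L^7$, and fix the protocol's coins. Lemmas 3.3 and 3.4 give

$$P_\epsilon\Big[|A-\hat\theta_1|\le\frac U{L^6}\Big]\le P_0\Big[M_1\ge\frac{cU}{L^4},\ |A-M_0-\epsilon M_1|\le\frac{2U}{L^6}\Big]+O(1/L).$$

For fixed $(\mathbf a,Y)$, the event on the right holds only for $\epsilon$ in an interval of length $O(L^{-2})$. Average over a uniform $\epsilon\in[0,1/2]$ and over the coins. The resulting success probability is $O(1/L)$.

The data are regular with probability at least $1/2$, so some regular data set has success probability $O(1/L)$. Finally,

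$$\frac U{L^6}=\frac{\sigma\sqrt{q(p+q)}}{NL^6}\ge\frac{\nu r}{L^{13/2}}.$$

If $q>n/L^7$, apply this argument with $\lfloor n/L^7\rfloor$ in place of $q$. The data set is still $(c_0,1/4,q)$-regular, and $\nu$ decreases by a factor of at most $2L^7$. Since $2L^{27/2}\le L^{14}$, the theorem follows. ∎

### B.4 Output Perturbation (Proof of Claim 3.5)

Replacing one record changes $\nabla F$ by at most $2\sqrt p/n$ everywhere. The proximal objective is $1$-strongly convex, so its minimizer moves by at most the same amount. Proximal maps are nonexpansive, and hence $\operatorname{prox}^K(0)$ has sensitivity at most $2K\sqrt p/n$.

Gaussian noise of variance $v$ added to a statistic of sensitivity $\Delta$ satisfies $\Delta^2/(2v)$-zCDP (Bun and Steinke, 2016). Here that quantity equals $\rho$.

For accuracy, let $\mathbf u_j=\operatorname{prox}^j(0)-\hat\theta$. Nonexpansiveness gives $\|\mathbf u_j\|\le c_0$, and optimality gives $\mathbf u_{j-1}=\mathbf u_j+\nabla F(\hat\theta+\mathbf u_j)$. By convexity and item 3,

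$$\langle\nabla F(\hat\theta+\mathbf u_j),\mathbf u_j\rangle\ge\frac{\|\mathbf u_j\|}{c_0}\min\Big\{\|\mathbf u_j\|,\frac1{c_0}\Big\}\ge\frac{\|\mathbf u_j\|^2}{c_0^3}.$$

Therefore $\|\mathbf u_{j-1}\|\ge(1+c_0^{-3})\|\mathbf u_j\|$, and $\|\mathbf u_K\|\le c_0e^{-K/(2c_0^3)}\le w_0/n$. ∎
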